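# On the Limits of the Frank-Wolfe Theorem for Quasi-Convex Polynomial Programmes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A programme whose objective and constraints are quasi-convex polynomials attains its infimum whenever the infimum is finite. We examine how far this theorem can be improved in two directions.

First, let the objective be an arbitrary quadratic function, subject to linear constraints and one quasi-convex polynomial constraint. A finite infimum is always attained if that constraint has degree at most five, and we construct a counterexample of degree six in two variables. In degree six, with the number of variables unrestricted, deciding attainment is complete for the existential theory of the reals.

Second, quasi-convexity can be replaced by convexity of a single level set. It suffices that each polynomial constraint, taken alone, defines a convex set, and that for one number $\gamma$ the feasible points where the polynomial objective is at most $\gamma$ form a nonempty convex set. One such constraint can define a set that is not an affine image of any quasi-convex polynomial region. For these constraints, the first degree at which quadratic objectives fail is four.

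**Keywords:** quasi-convex polynomials, faithfully convex functions, attainment of the infimum, cone of recession

## 1. Introduction

Our subject is the programme

$$\text{minimize } f_0(z) \tag{1}$$

$$\text{subject to: } z\in\mathcal R=\{z\in\mathbb R^n\mid f_i(z)\le 0,\ i\in J=\{1,\dots,m\}\}. \tag{2}$$

Obuchowska [10] proved that a finite infimum is attained if each function is of one of two kinds. The first kind is a quasi-convex polynomial. The second is a faithfully convex function $f(z)=F(c+Bz)+\langle a,z\rangle+d$, with $F$ strictly convex, whose cone of recession satisfies

$$s\in 0^+f\ \Rightarrow\ Bs=0. \tag{3}$$

For quasi-convex polynomials alone the result is due to Bank and Mandel [3], and for convex polynomials it goes back to Belousov (see [4]).

These theorems leave two questions open. They do not contain the original theorem of Frank and Wolfe [6], in which the constraints are linear but the quadratic objective may be indefinite. Can such objectives be admitted? They also require every level set of each polynomial to be convex, although a constraint involves only one. Are the other levels needed?

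Luo and Zhang [8] admitted indefinite quadratic objectives under linear constraints and one convex quadratic constraint, and gave a counterexample with two convex quadratic constraints. The recent preprint [13] treats quadratic objectives under linear constraints and a convex polynomial constraint. Martínez-Legaz, Noll and Sosa [9] related attainment to the absence of asymptotes, and showed that a convex set without flat asymptotes can still fail for an indefinite objective. On the second question, for convex quadratic constraints and a quadratic objective, it is enough that the objective be quasi-convex on the polyhedron given by the linear constraints [8], or only on the feasible region (Del Pia and Sommerfeld [5]). Without convexity assumptions, testing attainment is NP-hard (Ahmadi and Zhang [2]).

We call a polynomial $p$ *level-convex* if the single set $\{p\le0\}$ is convex. Every quasi-convex polynomial is level-convex. The polynomial $x^4-y^3$ is level-convex but not quasi-convex.

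In Section 2 we show that every nonempty set defined by a level-convex polynomial is also defined by a faithfully convex function satisfying (3). Thus, as constraints, the first kind of function in [10] is a special case of the second. Section 3 gives a growth restriction on all affine images of quasi-convex polynomial regions, which $\{x^4\le y^3\}$ violates. Section 4 answers the second question: one convex level is enough for attainment.

Section 5 answers the first question. For a quadratic objective with finite infimum, linear constraints and one further polynomial constraint, the exact limits are as follows.

| The further constraint | Always attained | Counterexample in $\mathbb R^2$ |
|---|---|---|
| quasi-convex | degree $\le5$ | degree $6$ |
| level-convex | degree $\le3$ | degree $4$ |

In the first failing degree, with the number of variables part of the input, deciding attainment is as hard as deciding whether a system of polynomial equations has a real solution.

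## 2. Auxiliary results on convex sets defined by one polynomial inequality

We use standard facts on recession cones [11, Section 8]. If $C$ is nonempty, closed and convex, then $0^+C$ contains every limit of $z_k/\|z_k\|$ with $z_k\in C$ and $\|z_k\|\to\infty$. If $L=0^+C\cap(-0^+C)$, then $C=(C\cap L^\perp)+L$, and $C\cap L^\perp$ contains no line. Level-convexity and quasi-convexity are preserved under restriction to affine subspaces, so it is enough to describe sets that contain no line. The letter $c$ denotes positive constants, which may change between occurrences.

**Lemma 2.1.** *Let $p$ be a polynomial such that $C=\{p\le0\}\subset\mathbb R^n$ is nonempty, convex and contains no line. Then the boundary of $C$ contains no segment. If $C$ is unbounded, then $0^+C$ is a single ray, and in any linear coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ in which this ray is the positive $y$-axis:*

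(i) *the degree of $p$ in $y$ is odd, and its leading coefficient is a nonpositive polynomial in $x$;*

(ii) *$C=\{y\ge g(x)\}$, where $g$ is finite and strictly convex on $\mathbb R^{n-1}$ and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

**Proof:** The polynomial $p$ vanishes on the boundary of $C$. If the boundary contained a segment, $p$ would vanish on the whole line through it, and this line would lie in $C$. In particular, $C$ is a point or has nonempty interior.

Suppose that $C$ has two independent directions of recession. Restrict $p$ to the plane they span through a point of $C$, taken as the origin. The restriction is not constant; let $h$ be its form of highest degree. The recession cone $K$ of the plane section is closed, contains no line and has interior points in the plane. Moreover,

$$h(u)<0\ \Rightarrow\ u\in K\ \Rightarrow\ h(u)\le0. \tag{4}$$

If $h$ has even degree, choose $u\in K$ with $h(u)\ne0$. Then (4) gives $-u\in K$, a contradiction. If $h$ has odd degree, (4) shows that $K\cup(-K)$ is dense in the plane, which is also impossible. Hence $0^+C$ is a ray when $C$ is unbounded.

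Write $p=\sum_{k=0}^jc_k(x)y^k$ with $c_j\not\equiv0$. No vertical line lies in $C$, so for each $x$ we have $p(x,y)>0$ for all sufficiently negative $y$. Therefore $(-1)^jc_j\ge0$ everywhere. Choose an interior point $(x,y)$ of $C$ with $c_j(x)\ne0$. The upward ray from it lies in $C$, so $c_j(x)<0$. This proves (i).

By (i), the projection of $C$ to the $x$-space contains the dense set $\{c_j\neq0\}$. Being convex, the projection is all of $\mathbb R^{n-1}$. Thus $C$ is the epigraph of a finite convex function $g$, which is strictly convex because its graph contains no segment. If $g(x_k)\le c\|x_k\|$ with $\|x_k\|\to\infty$, the points $(x_k,c\|x_k\|)$ would give a nonvertical direction of recession. This proves (ii). □

Comparing signs at the two ends of a line is a classical device. It is used, for example, in the study of quasi-convex polynomials of odd degree in [1].

**Theorem 2.1.** *If $p$ is a level-convex polynomial and $C=\{p\le0\}$ is nonempty, then $C=\{f\le0\}$ for a faithfully convex function $f$ satisfying* (3).

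**Proof:** Apply Lemma 2.1 to $C_0=C\cap L^\perp$ in the space $L^\perp$. We define $f$ on $L^\perp$ and extend it to be constant along $L$.

If $C_0=\{z_0\}$, take $f=\|z-z_0\|^2$. If $C_0$ is compact with an interior point $z_0$, take $f=\mu(z-z_0)^2-1$, where $\mu$ is the gauge of $C_0-z_0$. Here $\mu^2$ is strictly convex because the boundary contains no segment. Both functions are coercive on $L^\perp$, so (3) holds.

If $C_0$ is unbounded, take $f=g(x)-y$. By the growth of $g$, every direction of recession of $f$ has zero $x$-component, which is (3). □

For quasi-convex polynomials more can be said. Pointwise limits of quasi-convex functions are quasi-convex. Also, a nonconstant quasi-convex polynomial $\varphi$ of one variable cannot tend to $-\infty$ at both ends of the line. Hence

$$\varphi(t)\le c(1+|t|)^k\ \text{ for all }t\in\mathbb R\quad\Rightarrow\quad\deg\varphi\le k. \tag{5}$$

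**Lemma 2.2.** *Let $p$ be a quasi-convex polynomial on $\mathbb R^n$, $n\ge2$, and let $C=\{p\le0\}$ be unbounded and contain no line. There are affine coordinates $(x,y)$ in which $0^+C$ is the positive $y$-axis and*

(i) *$p=-by^j+(\text{terms of lower degree in }y)$, where $b>0$ is constant, $j$ is odd and $2j\le\deg p$;*

(ii) *$\|x\|^2\le c(1+|y|)$ on $C$.*

That $b$ is constant is known from [3]. We need the two inequalities.

**Proof:** Translate so that $0\in C$, let $s$ generate $0^+C$, and put $\delta(u)=\deg_t p(tu)$. The polynomial $p(ts)$ has odd degree $j$ and a negative leading coefficient $-b$. If $u\notin\mathbb Rs$, then $p(tu)>0$ for large $|t|$, while $p(0)\le0$. So $p(tu)$ has positive even degree and a positive leading coefficient.

Since $p(t(u+v))\le\max\{p(2tu),p(2tv)\}$, it follows from (5) that the sets $V_k=\{u\mid\delta(u)\le k\}$ are subspaces. Choose a basis $e_1,\dots,e_n$ with $e_n=s$ that contains a basis of each $V_k$. Denote the coordinates by $z=(x,y)$ and put $d_i=\delta(e_i)$. We call the span of all $e_i$ with a given value $d_i=d$ a *block*. Every nonzero vector $u$ of this block has $\delta(u)=d$.

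Give $z_i$ the weight $1/d_i$ and put $D_\rho z=(\rho^{1/d_i}z_i)_i$. Let $\omega\ge1$ be the largest weight of a monomial of $p$, and let $G$ be the sum of the terms of weight $\omega$. As $\rho\to\infty$, we have $\rho^{-\omega}p(D_\rho z)\to G(z)$ locally uniformly, so $G$ is quasi-convex.

The inequality $p(z)\le\max_ip(nz_ie_i)$ shows that, for fixed $z$, the value $p(D_\rho z)$ is at most a constant times $\rho$ for $\rho\ge1$. If $\omega>1$, then $G\le0$, and (5) with $k=0$ gives $G\equiv G(0)=0$, which is false. Thus $\omega=1$. In particular, $-by^j$ is the only term of $p$ of degree at least $j$ in $y$. For a nonzero vector $u$ in a block, $G(u)$ is the leading coefficient of $p(tu)$.

We claim that

$$G(x,0)>0\quad\text{for }x\ne0. \tag{6}$$

Otherwise the closed convex set $\{G\le0\}$ contains the origin and all points $D_\rho(x,0)$. Let $u$ be the nonzero block component of $(x,0)$ of least degree. It is a direction of recession of this set, so $G(u)\le0$. But $u\notin\mathbb Rs$ gives $G(u)>0$. This proves (6).

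It follows that

$$\max_{i<n}|x_i|^{d_i}\le c(1+|y|^j)\quad\text{on }C. \tag{7}$$

Indeed, otherwise there are points $z_k=(x_k,y_k)\in C$ at which the left side, call it $\rho_k$, satisfies $\rho_k/(1+|y_k|^j)\to\infty$. A subsequence of $D_{\rho_k}^{-1}z_k$ converges to a point $(x,0)\neq0$ with $G(x,0)\le0$, contrary to (6).

Finally, fix $i<n$ and put $H(\xi,y)=G(\xi e_i+ye_n)$. Then $H(\xi,0)=a\xi^{d_i}$ with $a>0$, and $H(2,y)\le H(1,0)$ for large $y$. By quasi-convexity, the derivative of $H$ at $(1,0)$ in the direction $(1,y)$ is nonpositive:

$$ad_i+y\,\partial_yH(1,0)\le0.$$

So $\partial_yH(1,0)\ne0$, and $H$ contains a monomial $\xi^ky$. Its weight is $k/d_i+1/j=1$, whence $d_i/j=d_i-k$ is an integer. Since $d_i$ is even and $j$ is odd, $d_i\ge2j$. This completes (i), and (ii) follows from (7). □

**Corollary 2.1.** *Let $p$ be quasi-convex of degree at most five, or level-convex of degree at most three. Suppose that $C=\{p\le0\}\subset\mathbb R^n$, $n\ge2$, is unbounded and contains no line. Then in suitable affine coordinates $C=\{y\ge g(x)\}$, where $g$ is a convex polynomial of degree at most four and $g(x)\ge c\|x\|^2$ for large $\|x\|$.*

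**Proof:** In the quasi-convex case, Lemma 2.2(i) forces $j=1$, so $p=b(g(x)-y)$ for a polynomial $g$. By Lemma 2.1, $g$ is convex and coercive, and hence of even degree. Lemma 2.2(ii) gives the growth.

In the level-convex case, an odd degree would give an open set of directions of recession, as in (4). So $\deg p=2$. By Lemma 2.1(i), $p$ has degree one in $y$, and the coefficient of $y$ is affine and nonpositive, hence constant. Thus $g$ is quadratic, and its quadratic part is positive definite by Lemma 2.1(ii). □

## 3. Affine images of the feasible region

We call a nonempty closed convex set $C$ *parabolic* if $0^+C$ is polyhedral and

$$s\in0^+C,\ -s\notin0^+C\quad\Rightarrow\quad\text{for every }z\in\mathbb R^n,\ \ z+ts\in C\text{ for all large }t. \tag{8}$$

Affine subspaces are parabolic. So is each nonempty level set of a faithfully convex function satisfying (3): its recession cone is $\{s\mid Bs=0,\ \langle a,s\rangle\le0\}$, and the function decreases linearly along any direction as in (8). By Theorem 2.1, nonempty sets defined by level-convex polynomials are parabolic.

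The next lemma adapts the deletion of constraints in Algorithm A of [10].

**Lemma 3.1.** *Let $C_i$, $i\in J$, be parabolic sets with nonempty intersection $\mathcal R$, and let $T$ be a linear map. There is $I\subseteq J$ such that $\mathcal R_I=\bigcap_{i\in I}C_i$ satisfies $T(\mathcal R_I)=T(\mathcal R)$, and each $w\in T(\mathcal R)$ has a preimage $z\in\mathcal R_I$ with $\|z\|\le c(1+\|w\|)$. In particular, $T(\mathcal R)$ is closed.*

**Proof:** Choose $I$ minimal with $T(\mathcal R_I)=T(\mathcal R)$, where $\mathcal R_\emptyset=\mathbb R^n$, and put $N=\ker T\cap0^+\mathcal R_I$. Suppose that $s\in N$ and $-s\notin0^+C_i$ for some $i\in I$. By (8), each point of $\mathcal R_{I\setminus\{i\}}$ can be moved along $s$ into $\mathcal R_I$ without changing its image. This contradicts minimality.

Hence $N$ is a subspace, and each $w\in T(\mathcal R)$ has a preimage in $\mathcal R_I\cap N^\perp$. If points $z_k$ of this set satisfied $\|z_k\|/(1+\|Tz_k\|)\to\infty$, a limit point of $z_k/\|z_k\|$ would be a unit vector in $N\cap N^\perp$. This proves the bound, and closedness follows by compactness. □

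We shall use Hoffman's bound [7]: for a nonempty polyhedron $\{z\mid Az\le b\}$, the distance to it from any point $z$ is at most $c\|(Az-b)_+\|$.

**Theorem 3.1.** *Let $E$ be an affine image of a nonempty region defined by finitely many quasi-convex polynomial inequalities, of any degrees and in any number of variables. Then*

$$\operatorname{dist}(w,0^+E)\le c(1+\|w\|)^{1/2}\quad\text{for all }w\in E. \tag{9}$$

**Proof:** Translations affect only the constant, so we may assume $E=T(\mathcal R)$ with $T$ linear. Each set $C_i=\{f_i\le0\}$ satisfies (9). Indeed, once its lineality space is removed, it is compact, or a half-line, or covered by Lemma 2.2(ii) with $y$ bounded below.

Take $I$ and a preimage $z$ of $w$ as in Lemma 3.1. The cones $0^+C_i$ are polyhedral, so Hoffman's bound gives

$$\operatorname{dist}(z,0^+\mathcal R_I)\le c\sum_{i\in I}\operatorname{dist}(z,0^+C_i)\le c(1+\|z\|)^{1/2}\le c(1+\|w\|)^{1/2}.$$

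Since $T(0^+\mathcal R_I)\subseteq0^+E$, inequality (9) follows. □

**Corollary 3.1.** *The convex set $\{(x,y)\mid x^4-y^3\le0\}$ is not an affine image of a region defined by finitely many quasi-convex polynomial inequalities. Nor is it within finite Hausdorff distance of such an image.*

**Proof:** The set is $\{y\ge|x|^{4/3}\}$. An image within finite Hausdorff distance of it is closed and convex, and has the same recession cone, the positive $y$-axis. It also contains points $(t^3,t^4)+O(1)$ as $t\to\infty$. These violate (9). □

Thus the theorem of the next section cannot be obtained from that of Bank and Mandel by reformulating the constraints with auxiliary variables.

## 4. Extension of the attainment theorem to one convex level set

**Theorem 4.1.** *Let each $f_i$, $i\in J$, be a level-convex polynomial or a faithfully convex function satisfying* (3). *Let $f_0$ be a polynomial, and suppose that for some $\gamma\in\mathbb R$ the set*

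$$Q=\{z\in\mathcal R\mid f_0(z)\le\gamma\}$$

*is nonempty and convex. If $f_0$ is bounded below on $\mathcal R$, then its infimum over $\mathcal R$ is attained.*

**Proof:** It suffices to minimize over $S=\mathcal R\cap\operatorname{aff}Q$. By Lemma 3.1, all linear images of $S$ are closed. We identify $\operatorname{aff}Q$ with $\mathbb R^k$ and prove the following statement by induction on $k$.

*If all linear images of $S\subseteq\mathbb R^k$ are closed, a polynomial $f$ is bounded below on $S$, and $Q=\{z\in S\mid f(z)\le\gamma\}$ is convex with nonempty interior, then $f$ attains its infimum on $S$.*

The set $Q$ is closed, so the statement holds if $Q$ is bounded. This includes the case $k=0$. Otherwise take $0\ne s\in0^+Q$. For $z\in Q$, the polynomial $t\mapsto f(z+ts)$ is bounded on $t\ge0$ and is therefore constant. Thus $\partial_sf$ vanishes on an open set, and hence everywhere.

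Consequently $f=\bar f\circ T$, where $T$ is the orthogonal projection onto $s^\perp$ and $\bar f$ is a polynomial. Since

$$T(Q)=\{w\in T(S)\mid\bar f(w)\le\gamma\},$$

the induction hypothesis applies to $T(S)$ and $\bar f$. Any preimage in $S$ of a minimizer of $\bar f$ minimizes $f$. □

**Corollary 4.1.** *Let $f_i=p_i/r_i$, $i\in J\cup\{0\}$, where $p_i,r_i$ are polynomials and $r_i>0$ on $\mathbb R^n$. If $f_0$ is convex and the other $f_i$ are quasi-convex, then a finite infimum in* (1) *and* (2) *is attained.*

**Proof:** Apply Theorem 4.1 to the minimization of $\tau$ subject to the level-convex constraints $p_0(z)-\tau r_0(z)\le0$ and $p_i(z)\le0$, $i\in J$. □

**Remark 1.** In Theorem 4.1, the level set of the objective need only be convex within the feasible region. The constraints cannot be relaxed in the same way. The region $\{x\ge0,\ xy\ge1\}$ is convex, but $x$ has no minimum on it.

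**Remark 2.** The perturbation result [10, Corollary 4.2] does not extend to level-convex polynomials. In the variables $(x,y,u)$, the inequalities

$$u\big((xy-1)^2+x^2\big)\le0,\qquad 1-u\le0$$

define two disjoint half-spaces. They have a common solution when the right-hand sides are replaced by any $\epsilon>0$.

## 5. Exact degree thresholds for quadratic objective functions

We first prove attainment below the thresholds. Corollary 2.1 reduces the main case to a convex polynomial constraint. That case, including the use of directions along which the polynomial is quadratic, overlaps with [13], and we claim no priority for it. We give a direct proof.

**Theorem 5.1.** *Let $P\subseteq\mathbb R^n$ be a polyhedron, and let the polynomial $p$ be quasi-convex of degree at most five or level-convex of degree at most three. If a polynomial $q$ of degree at most two is bounded below on the nonempty set $\mathcal F=P\cap\{p\le0\}$, then it attains its infimum there.*

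**Proof:** We use induction on $n$. For $n\le1$ the set $\mathcal F$ is a polyhedron and the assertion is clear. Let $n\ge2$, put $C=\{p\le0\}$, and suppose that the infimum is not attained. By induction, $q$ has a minimum on every nonempty hyperplane section of $\mathcal F$, and this minimum exceeds the infimum over $\mathcal F$. Therefore

$$\text{no minimizing sequence lies in a finite union of hyperplanes.} \tag{10}$$

*Step 1. The set $C$ contains no line.* Suppose that it contains a line with direction $s$. Along each line $z+ts$, the function $q$ has degree at most two in $t$, and the coefficient $\kappa$ of $t^2$ does not depend on $z$. Define the hyperplane $H=\{\partial_sq=0\}$ if $\kappa>0$, and $H=s^\perp$ otherwise.

From any $z\in\mathcal F$ we can move along this line, within $\mathcal F$ and without increasing $q$, until we reach $H$ or the boundary of $P$. If $\kappa>0$, or if $q$ is constant on the line, we move towards $H$. In the remaining case $q$ decreases monotonically to $-\infty$ in one direction, so the line must leave $P$ in that direction. Applying this to a minimizing sequence contradicts (10).

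*Step 2. Reduction to a graph.* The set $C$ is unbounded, since the infimum is not attained. Write $C=\{y\ge g(x)\}$ as in Corollary 2.1. A minimizing sequence $z_k=(x_k,y_k)$ tends to infinity, and $z_k/\|z_k\|\to(0,1)$. Hence $(0,1)\in0^+P$, and the coefficient of $y^2$ in $q$ is $\lim q(z_k)/\|z_k\|^2=0$. We can thus write

$$q=\ell(x)y+q_0(x),\qquad P=\{(x,y)\mid x\in P',\ y\ge a_i(x)\text{ for all }i\},$$

where $P'$ is a polyhedron, $\deg q_0\le2$, and $\ell$ and the finitely many $a_i$ are affine.

There is a feasible upward ray over each $x\in P'$, so $\ell\ge0$ on $P'$. We may therefore lower each $y_k$ to its least feasible value. The new sequence is still minimizing, so $\|x_k\|\to\infty$. By the growth of $g$, the point $(x,g(x))$ is feasible for every $x\in P'$ of sufficiently large norm. So we may assume that

$$y_k=g(x_k),\qquad q(z_k)=\varphi(x_k),\quad\text{where }\varphi=\ell g+q_0.$$

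*Step 3. The function $\ell$ is constant.* Suppose not. Put $\lambda=\min_{P'}\ell$ and $\sigma_k=\ell(x_k)-\lambda\ge0$. Since $\ell(x_k)g(x_k)=O(\|x_k\|^2)$ and $g(x_k)\ge c\|x_k\|^2$, the numbers $\sigma_k$ are bounded. Hoffman's bound gives $x_k'\in P'$ with $\ell(x_k')=\lambda$ and $\|x_k'-x_k\|\le c\sigma_k$.

For large $\|x\|$ we have $|g|\le g(x)$ on the segment $[0,x]$, because $g$ is convex and coercive. As $\deg g\le4$, this implies $g(2x)\le cg(x)$. Consequently

$$g(x+u)\le\tfrac12g(2x)+\tfrac12g(2u)\le cg(x)\quad\text{for }\|u\|\le g(x)^{1/4}.$$

Being convex and bounded below, $g$ has Lipschitz constant $O(g(x)^{3/4})$ on the ball about $x$ of half this radius. Since also $\|x_k\|=O(g(x_k)^{1/2})$, we obtain

$$\begin{aligned}\varphi(x_k)-\varphi(x_k')&=\sigma_kg(x_k)+\lambda\big(g(x_k)-g(x_k')\big)+q_0(x_k)-q_0(x_k')\\&=\sigma_k\big(g(x_k)+O(g(x_k)^{3/4})\big)\ge0\end{aligned}$$

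for large $k$. Thus the points $(x_k',g(x_k'))$ form a minimizing sequence in the hyperplane $\{\ell=\lambda\}$, contrary to (10).

*Step 4. Conclusion.* Now $\varphi=\lambda g+q_0$ with $\lambda\ge0$. We claim that $\partial_s\varphi$ is affine for some $s\ne0$. This is clear if $\lambda=0$. If $\lambda>0$, the nonnegative quartic part of $g$ vanishes at some $s\neq0$, since otherwise $\varphi(x_k)\to\infty$. The convex polynomial $g(ts)$ then has degree at most two. From $g(x+ts)\le\frac12g(2x)+\frac12g(2ts)$ and (5) we get

$$g(x+ts)=g(x)+t\,\partial_sg(x)+t^2h(x),$$

with $h$ bounded above. As a limit of the convex functions $t^{-2}g(x+ts)$, the function $h$ is convex, and hence constant. So $g+t\,\partial_sg$ is convex for every real $t$, which forces $\partial_sg$ to be affine. The claim follows.

We now repeat the argument of Step 1 with $\varphi$ in place of $q$, moving along the curves $t\mapsto(x_k+ts,\,g(x_k+ts))$ in $C$. It gives a minimizing sequence in the union of the boundary of $P$ and one vertical hyperplane. This contradicts (10). □

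We turn to the counterexamples. Their boundaries approach a paraboloid at infinity, an idea that appears with a transcendental function in [9]. The difficulty is to achieve this with a polynomial all of whose level sets are convex.

**Theorem 5.2.** *Let $r$ be a nonnegative polynomial of degree at most four on $\mathbb R^n$ that does not depend on $x_n$, and whose coefficients have absolute values summing to at most one. On $\mathbb R^n\times\mathbb R$ define*

$$q=y-100\|x\|^2,\qquad p_4=r-(1+\|x\|^2)\,q,\qquad p_6=r-(1+\|x\|^2)^2q-q^3.$$

*Then $p_4$ is level-convex of degree four, and $p_6$ is quasi-convex of degree six. On each of the sets $\{p_4\le0\}$ and $\{p_6\le0\}$, the infimum of $q$ is zero, and it is attained if and only if $r$ has a real zero.*

**Proof:** The degrees are evident. Put $A=1+\|x\|^2=\rho^2$, with $\rho\ge1$, and $W=A^2$. Primes denote derivatives along a fixed unit vector of $\mathbb R^n$. Direct differentiation, monomial by monomial in the case of $r$, gives

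$$|r|\le\rho^4,\qquad |r'|,|W'|\le4\rho^3,\qquad|r''|,|W''|\le12\rho^2,\qquad|A'|\le2\rho,\qquad A''=2.$$

For $\alpha\in\mathbb R$, let $\zeta=\zeta_\alpha(x)$ be the unique real solution of

$$\zeta^3+W\zeta=r-\alpha. \tag{11}$$

It is smooth in $x$, because $D=3\zeta^2+W>0$. The left side of (11) increases with $\zeta$, so

$$\{p_6\le\alpha\}=\{y\ge100\|x\|^2+\zeta_\alpha(x)\}. \tag{12}$$

Differentiating (11) twice gives

$$D\zeta'=r'-W'\zeta,\qquad D\zeta''=r''-W''\zeta-2W'\zeta'-6\zeta(\zeta')^2.$$

For every $\alpha$ we have $1/D\le\rho^{-4}$ and $|\zeta|/D\le1/(2\rho^2)$. Therefore

$$|\zeta'|\le\frac4\rho+2\rho\le6\rho,\qquad|\zeta''|\le12+6+48+108=174<200.$$

Thus every set (12) is the epigraph of a convex function, and $p_6$ is quasi-convex.

Likewise $\{p_4\le0\}=\{y\ge100\|x\|^2+\eta(x)\}$, where $\eta=r/A$. From

$$A\eta'=r'-A'\eta,\qquad A\eta''=r''-2A'\eta'-2\eta$$

we obtain in turn $|\eta|\le\rho^2$, $|\eta'|\le6\rho$ and $|\eta''|\le38<200$. So $p_4$ is level-convex.

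For fixed $x$, the least feasible values of $q$ in the two problems are $\eta(x)$ and $\zeta_0(x)$. Both lie between $0$ and $r(x)/A(x)$, and both vanish exactly when $r(x)=0$. As $x_n\to\infty$ with the other coordinates fixed, $r/A\to0$. The remaining assertions follow. □

Taking $n=1$ and $r=1$ gives the planar counterexamples. In particular, the programme

$$\text{minimize } y-100x^2\quad\text{subject to: }\ 1-(1+x^2)^2(y-100x^2)-(y-100x^2)^3\le0$$

has a single quasi-convex constraint of degree six, and its infimum $0$ is not attained. By Theorem 5.1, neither the degree six nor the degree four can be lowered.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP, and real solvability of a system of quadratic equations with integer coefficients is $\exists\mathbb R$-complete (see [12]).

**Corollary 5.1.** *Consider programmes with rational data, a concave quadratic objective and one polynomial constraint, where the number of variables is part of the input. Suppose it is promised that the infimum is zero and that the constraint is quasi-convex of degree six. Then deciding attainment is $\exists\mathbb R$-complete. The same holds for a level-convex constraint of degree four.*

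**Proof:** Under the promise, attainment is the existential statement that some feasible point has objective value zero. For hardness, let $h_1,\dots,h_k$ be quadratic polynomials with integer coefficients in $x_1,\dots,x_{n-1}$. Apply Theorem 5.2 to $r=M^{-1}\sum_ih_i^2$, where $M$ is one plus the sum of the absolute values of the coefficients of $\sum_ih_i^2$. The construction takes polynomial time, and the infimum is attained exactly when the $h_i$ have a common real zero. □

## References

1. A.A. Ahmadi, A. Olshevsky, P.A. Parrilo and J.N. Tsitsiklis, "NP-hardness of deciding convexity of quartic polynomials and related problems," Mathematical Programming, vol. 137, pp. 453–476, 2013.
2. A.A. Ahmadi and J. Zhang, "On the complexity of testing attainment of the optimal value in nonlinear optimization," Mathematical Programming, vol. 184, pp. 221–241, 2020.
3. B. Bank and R. Mandel, Parametric Integer Optimization, Akademie-Verlag: Berlin, 1988.
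4. E.G. Belousov and D. Klatte, "A Frank-Wolfe type theorem for convex polynomial programs," Computational Optimization and Applications, vol. 22, pp. 37–48, 2002.
5. A. Del Pia and B. Sommerfeld, "Frank-Wolfe theorems for mixed integer quadratic optimization," arXiv:2611.15055, 2026.
6. M. Frank and P. Wolfe, "An algorithm for quadratic programming," Naval Research Logistics Quarterly, vol. 3, pp. 95–110, 1956.
7. A.J. Hoffman, "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards, vol. 49, pp. 263–265, 1952.
8. Z.-Q. Luo and S. Zhang, "On extensions of the Frank-Wolfe theorems," Computational Optimization and Applications, vol. 13, pp. 87–110, 1999.
9. J.E. Martínez-Legaz, D. Noll and W. Sosa, "Non-polyhedral extensions of the Frank-and-Wolfe theorem," arXiv:1805.03451, 2018.
10. W.T. Obuchowska, "On generalizations of the Frank-Wolfe theorem to convex and quasi-convex programmes," Computational Optimization and Applications, vol. 33, pp. 349–364, 2006.
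11. R.T. Rockafellar, Convex Analysis, Princeton University Press: Princeton, NJ, 1970.
12. M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," Theory of Computing Systems, vol. 60, pp. 172–193, 2017.
13. "An extension of the Frank–Wolfe theorem," preprint, arXiv:2612.08692, 2026.
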